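# odeN Revisited: A Short Proof of the Sample Bound for Multiple Temporal Motif Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal motifs are small time-ordered patterns whose counts summarize the dynamics of a network. The algorithm odeN of Sarpe and Vandin estimates, from one sample of edges, the counts of all motifs with a given static topology. Their main theorem bounds the sample size that makes all the estimates accurate at once, and is proved by a variance computation followed by Bennett's inequality. We give a short proof that needs neither. One quadratic inequality for the error of a sample is integrated twice and controls both tails, and the only probability inequality we use is Markov's. We obtain the published bound, with the same constants, whenever its parameter $R$ is at least $3/2$. For triangles this includes every network with five or more static edges. We also show that the published statement is false for $1<R<3/2$, and we give a valid bound in that range.

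## 1 Introduction

Many networks record when each interaction took place. A standard way to study them is to count *temporal motifs* [8], small subgraphs whose edges appear in a given order within a short time. Exact counting is expensive, and one static topology supports many motifs, so it is useful to estimate all their counts from a common sample.

Sarpe and Vandin [9] designed odeN for this task. Suppose that the network has $m$ temporal edges, that $\alpha$ is the least number of them lying on one static edge, and that the $N$ motifs of interest share a topology with $|E_H|$ edges. Write

$$R=\frac{m}{\alpha|E_H|},\qquad h(x)=(1+x)\ln(1+x)-x .$$

Their main result [9, Theorem 4.3] states that

$$s\ \ge\ \frac{R-1}{h(\varepsilon)}\,\ln\frac{2N}{\eta} \tag{1}$$

samples give relative error below $\varepsilon$ for all the motifs, with probability at least $1-\eta$.

This paper makes two contributions.

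- We prove (1) for $R\ge 3/2$ from first principles. The proof has no variance lemma, quotes no concentration theorem, and treats the two tails in one computation. The argument of [9] justifies (1) for $R\ge2$ (see Section 3).
- We show that the restriction on $R$ is forced. The case $R\le1$ is trivial, and (1) fails on some input for every rational $R\in(1,3/2)$. Our proof therefore covers every value of $R$ for which the published theorem is true.

## 2 Preliminaries

We first fix the terminology, which follows [8, 9].

**Definition 1.** A *temporal network* $T=(V,E)$ consists of a node set $V$ and a set $E$ of $m$ triples $(x,y,t)$, each a directed edge between distinct nodes with a timestamp $t>0$. Forgetting directions, timestamps and multiplicities gives the *static network* $G_T=(V,E_T)$.

For $e\in E_T$, let $w_e$ be the number of temporal edges that project onto $e$. Thus $\sum_e w_e=m$ and $\alpha=\min_e w_e$.

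**Definition 2.** A *temporal motif* $M$ is a sequence of $\ell$ directed edges forming a weakly connected loopless multigraph, taken up to renaming of the nodes. A *$\delta$-instance* of $M$ is a time-ordered sequence of $\ell$ distinct edges of $T$ that spans at most $\delta$ time and matches $M$, edge by edge, under a bijection of the nodes. The *count* $C_M$ is the number of $\delta$-instances of $M$.

Fix a connected simple graph $H=(V_H,E_H)$, the *template*, and an integer $\ell\ge|E_H|\ge1$. Let $\mathcal M(H,\ell)$ be the set of $\ell$-edge motifs whose underlying simple undirected graph is isomorphic to $H$, and let $N=|\mathcal M(H,\ell)|$.

**Problem 1.** Given $T,H,\ell,\delta$, $\varepsilon>0$ and $\eta\in(0,1)$, compute estimates $C'_M$ such that

$$\mathbb P\big[\exists M\in\mathcal M(H,\ell):\ C_M>0\ \text{ and }\ |C'_M-C_M|\ge\varepsilon C_M\big]\le\eta. \tag{2}$$

The condition $C_M>0$ is implicit in [9]. A motif with $C_M=0$ always receives the exact estimate $0$ from odeN, but without the condition it would count as an error, because $0\ge0$.

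## 3 Related Works

Paranjape et al. [8] introduced the motifs considered here and gave exact counting algorithms. For a single motif, Liu et al. [7] proposed sampling time intervals, and Wang et al. [11] proposed sampling temporal edges, with an analysis by Chebyshev's inequality. Sarpe and Vandin used Bennett's inequality [3] to analyze their algorithm PRESTO [10].

The closest work is their analysis of odeN [9], the only earlier argument for (1) that we know of. It shows that the estimates are unbiased, bounds their variance by expanding a double sum over edges, and bounds their range. It then applies Bennett's inequality, together with an argument from [10] that an upper bound may replace the variance, and ends with a union bound. We keep the unbiasedness, the range and the union bound, and replace the rest.

The form of Bennett's inequality used there [10, Theorem 3.3] claims a two-sided bound for variables that are only bounded above. The lower tail needs a matching bound from below. The relative error of one sample lies in $[-1,R-1]$, so this is available when $R\ge2$.

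Standard results suggest three other routes. The usual multiplicative Chernoff bound gives (1) with the weaker factor $R$ in place of $R-1$. The Bhatia–Davis inequality [4] shortens the variance computation, but leaves Bennett's inequality and the condition $R\ge2$ in place. Hoeffding's relative entropy bound [6, Theorem 1] reaches $R\ge3/2$, but one must first prove that theorem and then compare its exponent with $h$ for each tail.

Our tools are classical. The quadratic inequality we start from is the one behind [4]. Bounding the second derivative of the log-moment generating function is the standard proof of Hoeffding's lemma [5, Lemma 2.2]. Poisson-type tails are derived from differential inequalities by, among others, Arratia and Baxendale [1] and Baldasso et al. [2, Appendix B], whose integration step is essentially ours. What we add is the observation that these tools give the exact constant of (1) directly, for both tails and over its whole range of validity.

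## 4 Analysis of odeN

Section 4.1 explains the idea of the proof, Section 4.2 recalls the estimator, and Section 4.3 states the guarantees.

### 4.1 Overview

Suppose that the relative error $W$ of one sample has mean zero and lies in $[-1,b]$. Then $(1+W)(b-W)\ge0$. Averaging this inequality would give a variance bound, to be passed to a concentration theorem. We average it with the weight $e^{\lambda W}$ instead. For $K(\lambda)=\ln\mathbb E[e^{\lambda W}]$, $\lambda\ge0$ and $b\ge1/2$, this gives

$$K''\le b\,(1+K'),$$

and the same holds for $-W$. Two integrations and Markov's inequality then produce the exponent $h(\varepsilon)/b$.

### 4.2 The Estimator

Let $C_M(e)$ be the number of $\delta$-instances of $M$ whose projection contains the static edge $e$. The algorithm draws $s\ge1$ independent edges $e_1,\dots,e_s\in E_T$, choosing $e$ with probability $p_e=w_e/m$. For each of them it computes all the numbers $C_M(e_j)$ exactly, by enumerating the copies of $H$ through $e_j$. Its estimates are

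$$C'_M=\frac1s\sum_{j=1}^s X_M^j,\qquad X_M^j=\frac{C_M(e_j)}{|E_H|\,p_{e_j}} .$$

A motif that is never encountered has estimate $0$. The details of the enumeration affect only the running time.

### 4.3 Theoretical Guarantees

The proofs of the statements below are in Appendix A. We need only the mean and the range of one sample, both already observed in [9].

**Lemma 1.** *If $C_M>0$, then $W_j=X_M^j/C_M-1$ satisfies $\mathbb E[W_j]=0$ and $-1\le W_j\le R-1$.*

These two properties are enough for concentration.

**Lemma 2.** *Let $b\ge1/2$, and let $W_1,\dots,W_s$ be independent copies of a mean-zero random variable $W$ that takes finitely many values, all in $[-1,b]$. For every $\varepsilon>0$,*

$$\mathbb P\Big[\Big|\frac1s\sum_{j=1}^sW_j\Big|\ge\varepsilon\Big]\le2e^{-s\,h(\varepsilon)/b}.$$

A union bound over the motifs gives the main result.

**Theorem 3.** *Let $\varepsilon>0$, $\eta\in(0,1)$ and $b=\max\{R-1,\,1/2\}$. The estimates of odeN satisfy (2) whenever*

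$$s\ \ge\ \frac{b}{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}\,\ln\frac{2|\mathcal M(H,\ell)|}{\eta}.$$

*In particular, (1) implies (2) for all $R\ge3/2$.*

## 5 The Remaining Inputs

We now turn to $R<3/2$. Since $m\ge\alpha|E_T|$, we have $R\ge|E_T|/|E_H|$. These inputs therefore have fewer than $\frac32|E_H|$ static edges, and none of the experiments in [9] is affected.

If $R<1$, then $G_T$ has no copy of $H$, and all counts and estimates are zero. If $R=1$, the errors in Lemma 1 are nonpositive with mean zero, so they vanish. In both cases (2) holds for every $s\ge1$. In the interval that is left, the published statement is false.

**Proposition 4.** *For every rational $R\in(1,3/2)$ there is an input with $m/(\alpha|E_H|)=R$, in which every motif of $\mathcal M(H,\ell)$ occurs, and there are $\varepsilon,\eta\in(0,1)$ and $s$ for which (1) holds and (2) fails.*

Theorem 3 still applies to these inputs, with $b=1/2$. The remark at the end of Appendix A gives another valid sample size for them, whose ratio to (1) tends to $1$ as $\varepsilon\to0$.

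## 6 Conclusions

The sample bound of odeN follows from the mean and the range of one sample through a single differential inequality. The threshold $R=3/2$ that appears in this argument is exactly where the bound begins to fail. The proof uses the sampling distribution only through $p_e\ge\alpha/m$. Theorem 3 therefore holds for any distribution with positive edge probabilities, with $R$ replaced by $1/(|E_H|\min_e p_e)$.

## A Proofs

### A.1 The Main Theorem

**Proof of Lemma 1.** Each instance of $M$ projects onto exactly $|E_H|$ static edges, so

$$\mathbb E[X_M^j]=\frac1{|E_H|}\sum_{e\in E_T}C_M(e)=C_M.$$

Since $0\le C_M(e)\le C_M$ and $p_e\ge\alpha/m$, we also have $0\le X_M^j\le R\,C_M$. ∎

**Proof of Lemma 2.** Let $U$ be either $W$ or $-W$. Expanding $(1+W)(b-W)\ge0$ gives

$$U^2\le b+cU,\qquad c=\pm(b-1),$$

and $c\le b$ for both signs because $b\ge1/2$.

For $\lambda\ge0$ put $K(\lambda)=\ln\mathbb E[e^{\lambda U}]$, so that $K'(\lambda)=\mathbb E[Ue^{\lambda U}]/\mathbb E[e^{\lambda U}]$. Then $K(0)=K'(0)=0$, and $K'\ge0$ because $Ue^{\lambda U}\ge U$. Hence

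$$K''=\frac{\mathbb E[U^2e^{\lambda U}]}{\mathbb E[e^{\lambda U}]}-(K')^2\ \le\ b+cK'\ \le\ b\,(1+K').$$

Thus $\ln(1+K')$ has derivative at most $b$, and so $1+K'(\lambda)\le e^{b\lambda}$. Integrating again gives $\lambda+K(\lambda)\le(e^{b\lambda}-1)/b$.

Take $\lambda=\ln(1+\varepsilon)/b$, so that $K(\lambda)\le\varepsilon/b-\lambda$. For independent copies $U_1,\dots,U_s$ of $U$, Markov's inequality applied to $e^{\lambda\sum_jU_j}$ gives

$$\mathbb P\Big[\sum_{j=1}^sU_j\ge s\varepsilon\Big]\le e^{s(K(\lambda)-\lambda\varepsilon)}\le e^{s(\varepsilon/b-(1+\varepsilon)\lambda)}=e^{-s\,h(\varepsilon)/b}.$$

Adding the bounds for $U=W$ and $U=-W$ proves the lemma. ∎

**Proof of Theorem 3.** Fix $M$ with $C_M>0$. By Lemma 1, $C'_M/C_M-1$ is the average of $s$ independent copies of a mean-zero variable with finitely many values in $[-1,b]$. By Lemma 2 and the choice of $s$,

$$\mathbb P\big[|C'_M-C_M|\ge\varepsilon C_M\big]\le2e^{-s\,h(\varepsilon)/b}\le\eta/N .$$

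Summing over the at most $N$ such motifs gives (2). ∎

### A.2 The Range $1<R<3/2$

Nothing in this subsection is used in the proof of Theorem 3. Throughout, $\beta=R-1\in(0,1/2)$.

**Proof of Proposition 4.** Write $\beta=r/k$ with integers $r\ge1$ and $k\ge3$. Let $H$ be the $k$-cycle, let $\ell=k$, and let $G_T$ be a $k$-cycle with a pendant path of $r$ edges. Build $T$ in $k$ consecutive rounds, each listing both orientations of every static edge once. Use the timestamps $1,\dots,m$ and set $\delta=m$. Then $w_e=\alpha=2k$ for all $e$, and $m/(\alpha|E_H|)=(k+r)/k=R$.

Every motif of $\mathcal M(H,\ell)$ occurs: place it on the cycle and take its $i$-th edge from round $i$. The cycle is the only copy of $H$, so $C_M(e)$ equals $C_M$ on the cycle and $0$ on the path. Therefore $C'_M=R\,C_M\,B/s$, where $B\sim\mathrm{Bin}(s,1/R)$ counts the samples that fall on the cycle.

Let $\varepsilon=1-2\beta$ and $a=(1-\varepsilon)/R$. Both are rational and lie in $(0,1)$. Take $s$ such that $sa$ is an integer. If $B=sa$, then every estimate has relative error $\varepsilon$. The probability of this event is

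$$\mathbb P[B=sa]=\binom{s}{sa}a^{sa}(1-a)^{s-sa}\,e^{-sf(\varepsilon)}\ \ge\ \frac{e^{-sf(\varepsilon)}}{s+1},$$

where

$$f(x)=\frac{1-x}{R}\ln(1-x)+\frac{\beta+x}{R}\ln\frac{\beta+x}{\beta}.$$

The inequality is the standard one: $sa$ is the most likely of the $s+1$ values of $\mathrm{Bin}(s,a)$.

The functions $f$ and $h/\beta$ vanish at $0$, as do their first derivatives. For $0<x<\varepsilon$ we have $(1-x)(\beta+x)-\beta(1+x)=x(\varepsilon-x)>0$, and so

$$f''(x)=\frac1{(1-x)(\beta+x)}<\frac1{\beta(1+x)}=\frac{h''(x)}{\beta}.$$

It follows that $f(\varepsilon)<h(\varepsilon)/\beta$.

Set $\eta=2Ne^{-s\,h(\varepsilon)/\beta}$, which makes (1) an equality. For all large admissible $s$ we have $\eta<e^{-sf(\varepsilon)}/(s+1)<1$, and (2) fails. ∎

**Remark.** In this range the proof of Lemma 2 can also be run with $b=\beta$, using $c\le\gamma:=1-\beta$. It gives $K''\le\beta+\gamma K'$, and hence $K(\lambda)\le\beta\gamma^{-2}(e^{\gamma\lambda}-1-\gamma\lambda)$. With $\lambda=\gamma^{-1}\ln(1+\gamma\varepsilon/\beta)$, each tail is at most $\exp(-s\beta\gamma^{-2}h(\gamma\varepsilon/\beta))$. Thus (2) holds whenever

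$$s\ \ge\ \frac{\gamma^2}{\beta\,h(\gamma\varepsilon/\beta)}\,\ln\frac{2N}{\eta}.$$

Since $h(x)\sim x^2/2$ as $x\to0$, the ratio of this bound to (1) tends to $1$ as $\varepsilon\to0$.
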